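\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{algo}{Algorithm}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\ts}{\theta^{*}}
\newcommand{\norm}[1]{\lVert #1\rVert}

\title{Matching Offline Estimation on Ergodic Streaming Data\\ with Linear Memory}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper asks whether temporal dependence makes one-pass stochastic optimization statistically worse than Empirical Risk Minimization (ERM). We prove three results. (i) No deterministic choice of bounded learning rates, time-varying mini-batches and averaging weights makes Stochastic Gradient Descent (SGD) match the ERM on all stationary ergodic streams, even for convex quadratic losses with independent Gaussian scores. (ii) A variant whose mini-batches first grow and then shrink does match it. It stores $\mathcal{O}(d)$ numbers and, after a short pilot phase, uses one gradient per observation. It needs no mixing condition, no convexity and no problem constants, and it tolerates biased gradients. (iii) If averages of $n$ scores and of $n$ Hessians fluctuate at rates $n^{-\sigma}$ and $n^{-\nu}$, with $\sigma,\nu\le1/2$ and $\sigma+\nu<1$, then on quadratic problems the method comes within order $N^{-\sigma-\nu}$ of the ERM after $N$ observations, and no one-pass algorithm with $d^{2}$ bits of memory can guarantee a smaller order. As an application, we obtain a one-pass estimator of GARCH$(p,q)$ models that is asymptotically equivalent to the quasi-maximum likelihood estimator under the usual offline conditions.
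\end{abstract}

\section{Introduction}\label{sec:intro}

Many learning problems come as a stream. Prices, sensor readings or weather records arrive one at a time, and there are too many of them to store and revisit. The statistical benchmark for fitting a model to such data is the Empirical Risk Minimizer (ERM), which needs the whole sample. The usual substitute is Stochastic Gradient Descent (SGD) \citep{robbins1951}. For independent observations and regular strongly convex problems, the substitution is asymptotically free: averaged SGD has the same limit law as the ERM \citep{ruppert1988,polyak1992}, and variance-reduced methods match its risk \citep{frostig2015}.

Streams are rarely independent, but the offline theory hardly notices. For a stationary ergodic sequence, the ergodic theorem alone shows that the ERM is consistent and that its error is, to first order, a fixed matrix times the mean of the scores. Every limit theorem for the scores then passes to the ERM, whether the memory is short or long and whether or not the loss is convex.

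The online theory is much narrower. Efficiency of averaging is known for martingale, mixing or Markovian noise \citep{polyak1992,yin1991,mou2021,lauand2024}. For merely ergodic or long-range dependent inputs, the available results mainly concern consistency and rates of convergence \citep{gyorfi1996,laruelle2012,anantharam2012,chandak2026}.

\citet{godichon2023} proposed time-varying mini-batches as a general remedy for dependence and bias. They obtained non-asymptotic bounds for quasi-strongly convex objectives, but in general these bounds do not reach the accuracy of the ERM under long-range dependence. Their simulations led them to conjecture that only second-order properties of the noise matter, and their ARCH experiments showed that a lack of convexity is a further obstacle. Their work thus raises the following question: \emph{does dependence cost a streaming method anything that it does not cost the ERM?}

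\textbf{Contributions.} We show that it does for SGD, that to first order it does not for a suitable modification of SGD, and we identify the cost at second order.
\begin{itemize}
\item \textbf{No Schedule Breaks All Dependence.} Take any deterministic mini-batches, bounded learning rates and averaging weights. If the resulting method matches the ERM on two independent Gaussian streams, then there is an ergodic stream on which the ERM is $\sqrt N$-consistent and the method is not (Theorem~\ref{thm:sgd}).
\item \textbf{Equivalence to the ERM on Every Ergodic Stream.} Our main result is a single one-pass algorithm with $\mathcal{O}(d)$ memory that has the same first-order expansion as the global ERM under the classical offline assumptions (Theorem~\ref{thm:ergodic}). It needs neither a rate of ergodicity nor convexity, only first moments are assumed, and the gradients may be biased.
\item \textbf{The Price of Streaming under Long-range Dependence.} We bound the distance to the ERM non-asymptotically (Theorem~\ref{thm:rates}). For quadratic problems with long memory, the bound is the product of the fluctuations of the scores and of the Hessians, and the method attains it without knowing either. This order is optimal among all one-pass algorithms with at most $d^2$ bits of memory (Theorem~\ref{thm:lower}).
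\item \textbf{One-pass Estimation of GARCH Models.} We obtain a recursive estimator that is globally consistent and asymptotically equivalent to the quasi-maximum likelihood estimator, including for processes with infinite variance (Corollary~\ref{cor:garch}).
\end{itemize}

\textbf{Organization.} Section~\ref{sec:problem} contains the setting, the assumptions and the methods. Section~\ref{sec:convergence} states and discusses the results, and Section~\ref{sec:applications} applies them to time series. Complete proofs are in Appendices~\ref{sec:proofs} and~\ref{sec:garchproof}.

\section{Problem Formulation, Assumptions, and Methods}\label{sec:problem}

Let $\Theta\subset\R^d$ be a compact convex set with diameter $D$. From observations $\xi_1,\dots,\xi_N$, read once and in order, we want to solve
\begin{equation}\label{eq:problem}
\min_{\theta\in\Theta}\big\{F(\theta)=\E[f(\theta;\xi_1)]\big\}.
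\end{equation}
A \emph{window} is a set $I=(k,k+n]$ of consecutive integers, and $\bar f_I=n^{-1}\sum_{i\in I}f(\cdot\,;\xi_i)$ is its mean loss. While a window passes, an algorithm can compute values and gradients of an estimate $f_I$ of $\bar f_I$, at a few points chosen before the window starts. In the \emph{unbiased case}, $f_I=\bar f_I$. The ERM $\hat\theta_N$ is any measurable minimizer of $f_{(0,N]}$ over $\Theta$. With $\ts$ the solution of \eqref{eq:problem}, we write
\[
H=\nabla^2F(\ts),\qquad S_N=\sum_{i=1}^N\nabla f(\ts;\xi_i),\qquad \theta_N^{\circ}=\ts-H^{-1}S_N/N,
\]
and we call the terms of $S_N$ the \emph{scores}. The Euclidean and operator norms are denoted by $\norm{\cdot}$, and $\norm{X}_p=\E[\norm{X}^p]^{1/p}$.

\subsection{Assumptions on Objective Functions: Regularity and Quasi-strong Convexity}

The main theorem uses the standard conditions of offline M-estimation \citep[Chapter~5]{vaart1998}.

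\begin{assumption}[Regular minimizer]\label{a:regular}
The loss $f(\cdot\,;\xi)$ is continuous on $\Theta$, the negative part of $\inf_\Theta f(\cdot\,;\xi_1)$ is integrable, and $F:\Theta\to(-\infty,\infty]$ has a unique minimizer $\ts$. On a closed ball $\cB\subset\Theta$ of positive radius centered at $\ts$, the loss is twice continuously differentiable and
\[
\E\Big[|f(\ts;\xi_1)|+\norm{\nabla f(\ts;\xi_1)}+\sup_{\theta\in\cB}\norm{\nabla^2f(\theta;\xi_1)}\Big]<\infty .
\]
The matrix $H$ is positive definite.
\end{assumption}

Thus $F$ may have many local minima, and $\cB$ is unknown. For the non-asymptotic results we use a global condition instead.

\begin{assumption}[Quasi-strong convexity and smoothness]\label{a:convex}
The functions $F$ and $f_I$ are differentiable on $\Theta$. The point $\ts$ is at distance $\varrho>0$ from the boundary of $\Theta$, $\nabla F(\ts)=0$, and $\nabla F$ is differentiable at $\ts$ with derivative $H$. For some $0<\mu\le L$ and all $\theta\in\Theta$,
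\begin{equation}\label{eq:convex}
\langle\nabla F(\theta),\theta-\ts\rangle\ge\max\big\{\mu\norm{\theta-\ts}^2,\ \norm{\nabla F(\theta)}^2/L\big\}.
\end{equation}
\end{assumption}

Inequality \eqref{eq:convex} holds, with suitable constants, for every quasi-strongly convex $F$ whose gradient is Lipschitz around $\ts$. It implies $\norm{H^{-1}}\le1/\mu$. The individual losses need not be convex. We measure the nonlinearity of $\nabla F$ by
\[
\omega(r)=\sup_{\theta\in\Theta,\ 0<\norm{\theta-\ts}\le r}\frac{\norm{\nabla F(\theta)-H(\theta-\ts)}}{\norm{\theta-\ts}},
\]
which decreases to $\omega(0)=0$ as $r\downarrow0$.

\subsection{Assumptions on Gradient Estimates: Dependence and Bias}

For a function $g$, put $\norm{g}_{C^2}=\sup_{\cB}(|g|+\norm{\nabla g}+\norm{\nabla^2g})$.

\begin{assumption}[Ergodicity and bias]\label{a:ergodic}
The sequence $(\xi_i)_{i\in\Z}$ is stationary and ergodic. Each $f_I$ is continuous on $\Theta$ and twice continuously differentiable on $\cB$. There are $\kappa\in(1/2,1]$, $\zeta>0$ and random variables $Z_k\ge0$ with $\sup_k\E[Z_k^\zeta]<\infty$ such that, for every window $I=(k,k+n]$,
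\[
\sup_\Theta|f_I-\bar f_I|+\norm{f_I-\bar f_I}_{C^2}\le Z_k\,n^{-\kappa}.
\]
\end{assumption}

\textbf{Discussion of Assumption~\ref{a:ergodic}.} In the unbiased case, the assumption is just ergodicity, so the law of large numbers may hold arbitrarily slowly. The idea of letting the bias decay as a power of the batch size is taken from \citet{godichon2023}. Such a bias appears, with $\kappa=1$, when the loss depends on the infinite past through a filter that must be restarted each time $\theta$ changes.

For quantitative statements under Assumption~\ref{a:convex}, we attach to each window its additive and multiplicative noise,
\[
\sigma_I=\norm{\nabla f_I(\ts)},\qquad
\nu_I=\sup_{\theta\in\Theta\setminus\{\ts\}}\frac{\norm{\nabla f_I(\theta)-\nabla f_I(\ts)-\nabla F(\theta)}}{\norm{\theta-\ts}}.
\]
For smooth losses, $\nu_I\le\sup_\Theta\norm{\nabla^2f_I-\nabla^2F}$. With $s_I=\sigma_I+D(\nu_I-\mu/4)_+$, we have
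\begin{equation}\label{eq:offset}
\norm{\nabla f_I(\theta)-\nabla F(\theta)}\le s_I+\frac\mu4\norm{\theta-\ts}\qquad\text{for all }\theta\in\Theta .
\end{equation}

\begin{assumption}[Fluctuation rates of order $p\ge1$]\label{a:rates}
There are $\sigma,\nu\in(0,1/2]$ and constants $C_\sigma,C_\nu$ such that, with $q=\max\{1,\sigma/\nu\}$, every window $I$ of length $n$ satisfies $\norm{\sigma_I}_{2p}\le C_\sigma n^{-\sigma}$ and $\norm{\nu_I}_{2pq}\le C_\nu n^{-\nu}$.
\end{assumption}

Short-range dependence corresponds to $\sigma=\nu=1/2$, and long-range dependence to $\sigma+\nu<1$. No conditional expectation or mixing coefficient is involved.

\subsection{Stochastic Streaming Optimization Methods}\label{sec:methods}

Split the observations into consecutive windows $I_1,\dots,I_T$, called batches, of sizes $n_1,\dots,n_T$. With learning rates $\gamma_t$ and real weights $c_t$, the weighted Stochastic Streaming Gradient method is
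\begin{flalign}\label{eq:ssg}
\textbf{(SSG)}&&\theta_t=\theta_{t-1}-\gamma_t\nabla f_{I_t}(\theta_{t-1}),\qquad \check\theta_N=\frac1N\sum_{t=0}^Tc_t\theta_t .&&
\end{flalign}
This family contains the last iterate, tail and weighted averages, and the unprojected averaged method of \citet{godichon2023}.

\textbf{Growing and shrinking batches.} Our method has a constant learning rate $\gamma$ and integer parameters $m\ge1$ and $M\ge K\ge1$. It reads $mM$ consecutive observations. Let $J\ge0$ be the integer with $3K2^J\le M+2K<6K2^J$, and let $\delta_j\in\{0,1\}$ be the coefficient of $2^j$ in the binary expansion of $M+2K$. The batches are, in order,
\begin{itemize}
\item $K$ batches of size $m2^j$, for $j=0,1,\dots,J-1$;
\item $\lfloor(M+2K)/2^J\rfloor-2K$ batches of size $m2^J$;
\item $K+\delta_j$ batches of size $m2^j$, for $j=J-1,\dots,1,0$.
\end{itemize}
The sizes add up to $mM$. We say that batch $t$ has \emph{level} $j(t)$ if $n_t=m2^{j(t)}$, and we call a maximal run of batches of equal size a \emph{stage}. Each stage has at least $K$ batches, each level has at most $4K$, and $2^J\le M$.

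Besides its iterate $y_t$, the method keeps an anchor $a_t$. Let $\mathcal P_\Theta$ be the Euclidean projection onto $\Theta$. Starting from $a_1=y_1=\theta_0\in\Theta$, the \emph{Bridged} Stochastic Streaming Gradient method is
\begin{flalign}\label{eq:bssg}
\textbf{(BSSG)}&&
\begin{aligned}x_t&=\mathcal P_\Theta(y_t),\\ z_t&=x_t-\gamma\nabla f_{I_t}(x_t),\end{aligned}
\qquad
(a_{t+1},y_{t+1})=\begin{cases}((a_t+z_t)/2,\ z_t)&\text{if }n_{t+1}=2n_t,\\ (a_t,\ z_t)&\text{if }n_{t+1}=n_t,\\ (a_t,\ 2z_t-a_t)&\text{if }n_{t+1}=n_t/2.\end{cases}&&
\end{flalign}
Its output is the Polyak--Ruppert average $\bar\theta=(mM)^{-1}\sum_{t=1}^Tn_tx_t$. Within a stage, \eqref{eq:bssg} is projected mini-batch SGD.

The rules at a change of size keep $n_t(a_t-y_t)/\gamma$ equal to the sum of all gradients seen so far, up to projection terms. As the batches shrink, this sum is driven back towards zero, which explains the name. Choosing the next query as an anchor minus a multiple of the cumulative gradient is the idea of \citet{bather1989}, analyzed by \citet{schwabe1994}, and of dual averaging \citep{nesterov2009}. Geometrically growing batches are also classical \citep{friedlander2012,frostig2015}. The departure from those works is the second half of the schedule, in which the multiple $\gamma/n_t$ increases again.

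\textbf{A version without tuning.} To choose $\theta_0$, $\gamma$ and $K$, we use noisy random search \citep{devroye1976}. A \emph{tournament} on a set $U$ runs over $m$ windows of length $m$. It starts with any point of $U$ as incumbent. Before each window it draws an independent uniform challenger from $U$. It evaluates a criterion at both points on that window and keeps a point with the smaller value.

\begin{algo}[BSSG without tuning]\label{algo}
The inputs are $\Theta$ and $N$. Put $m=\lceil N^{1/5}\rceil$.
\begin{enumerate}
\item Run a tournament on $\Theta$ with criterion $f_I$. Let $\theta_0$ be its winner.
\item Put $Q_I(u)=m\langle\nabla f_I(\theta_0+u/m)-\nabla f_I(\theta_0),u\rangle$. Run a tournament on the unit sphere with criterion $Q_I$, then one with criterion $-Q_I$. Let $\hat\lambda_-$ and $\hat\lambda_+$ be the values of $Q_I$ at the respective winners on their last windows.
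\item Run \eqref{eq:bssg} from $\theta_0$ on the next $mM$ observations, with
\[
M=\lfloor(N-3m^2)/m\rfloor,\qquad \gamma=1/(4\hat\lambda_+),\qquad K=\lceil100\hat\lambda_+/\hat\lambda_-\rceil,
\]
and return $\bar\theta_N=\bar\theta$.
\end{enumerate}
If $\min\{\hat\lambda_-,\hat\lambda_+\}\le0$ or a step is undefined, return an arbitrary point of $\Theta$.
\end{algo}

The algorithm stores a bounded number of vectors and counters. The pilot, Steps 1 and 2, reads $\mathcal{O}(N^{2/5})$ observations with at most three evaluations each. Step 3 uses one gradient per observation.

\section{Convergence Analysis}\label{sec:convergence}

Our upper bounds rest on a lemma that holds for every individual data sequence.

\begin{lemma}\label{lem:path}
Suppose Assumption~\ref{a:convex} holds, and run \eqref{eq:bssg} with $0<\gamma\le1/L$ and $K\ge6/(\gamma\mu)$. Put $e_t=\norm{y_t-\ts}$.
\begin{enumerate}
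\item[(a)] There are vectors $R_t$ with $\norm{R_t}\le(\nu_{I_t}+\omega(e_t))e_t+(e_t-\varrho)_+/\gamma$ such that
\begin{equation}\label{eq:identity}
mM\,H(\bar\theta-\ts)+\sum_{t=1}^Tn_t\nabla f_{I_t}(\ts)=\frac m\gamma(a_T-z_T)-\sum_{t=1}^Tn_tR_t .
\end{equation}
\item[(b)] Let $v_0\ge\dots\ge v_J$ satisfy $4s_{I_t}/\mu\le v_{j(t)}$ for all $t$. Define $r_0=\norm{\theta_0-\ts}+2v_0$ and $r_{j+1}=r_j/2+v_j$. Then $(r_j)$ is non-increasing,
\[
e_t\le6r_{j(t)}\quad\text{for all }t,\qquad\text{and}\qquad\norm{a_T-z_T}\le8r_0 .
\]
For deterministic $\theta_0,\gamma,K$ and any $p\ge1$, the same holds with $s_{I_t}$, $e_t$ and $\norm{a_T-z_T}$ replaced by their $L^p$ norms.
\end{enumerate}
\end{lemma}

A batch of size $n$ therefore contributes to the remainder roughly $n$ times the \emph{product} of two fluctuations at scale $n$, and each scale is used a bounded number of times. We first show that no method of the form \eqref{eq:ssg} can replace this construction.

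\subsection{Limits of Averaged Stochastic Streaming Gradients}

Let $d=1$ and consider the unbiased case with losses
\begin{equation}\label{eq:scalar}
f(\theta;\xi_i)=\tfrac12h_i\theta^2-\varepsilon_i\theta,
\end{equation}
where the $\varepsilon_i$ are independent standard Gaussian variables, independent of a bounded stationary ergodic sequence $h_i\ge0$ with $\E[h_1]>0$. Assumptions~\ref{a:regular} and~\ref{a:ergodic} hold with $\Theta=[-1,1]$ and $\ts=0$. With probability tending to one, $\hat\theta_N=\sum_{i\le N}\varepsilon_i/\sum_{i\le N}h_i$, so $\sqrt N\hat\theta_N$ is asymptotically normal.

\begin{theorem}[SSG]\label{thm:sgd}
Fix $\Gamma<\infty$. For each $N$, let $\check\theta_N$ be given by \eqref{eq:ssg} with arbitrary deterministic initial point, batch sizes, weights, and learning rates in $[0,\Gamma]$, all of which may depend on $N$. Suppose that $\sqrt N(\check\theta_N-\hat\theta_N)\to0$ in probability for \eqref{eq:scalar} with $h_i\equiv1$ and with $h_i\equiv2$. Then there is a stationary ergodic $\{0,1\}$-valued sequence $(h_i)$ with $\E[h_1]>0$ for which $\sqrt N(\check\theta_N-\ts)$ is not bounded in probability.
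\end{theorem}

\textbf{Sketch of proof.} To be efficient for two different curvatures, the method must give most observations an effective step $\gamma_t/n_t$ much larger than $1/N$. An ergodic stream can then switch off the curvature on a window that is negligible for the ERM but long for SGD. On that window the iterates perform a random walk, which dominates the average.

\textbf{Related work.} Theorem~\ref{thm:sgd} is compatible with the bounds of \citet{godichon2023}, which assume a polynomial decay of dependence. It shows that some assumption beyond ergodicity is needed for their method, whatever the schedule. In particular, martingale difference scores are not enough, since the scores in \eqref{eq:scalar} are independent.

\subsection{Bridged Stochastic Streaming Gradients on Ergodic Streams}

The scale of the partial sums of the scores, floored at $\sqrt N$, is
\[
b_N=\sqrt N\,\max\Big\{1,\ \max_{n\le N}\E[\norm{S_n}]/\sqrt n\Big\}.
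\]
The mean ergodic theorem gives $b_N=o(N)$.

\begin{theorem}[BSSG, ergodic streams]\label{thm:ergodic}
Suppose Assumptions~\ref{a:regular} and~\ref{a:ergodic} hold, and let $\bar\theta_N$ be the output of Algorithm~\ref{algo}. Then
\begin{equation}\label{eq:equiv}
\bar\theta_N=\ts-H^{-1}S_N/N+o_P(b_N/N)\qquad\text{and}\qquad\bar\theta_N-\hat\theta_N=o_P(b_N/N).
\end{equation}
In particular, suppose that $\tau_N/\sqrt N$ is positive and non-decreasing, that $\E[\norm{S_N}]=\mathcal{O}(\tau_N)$, and that $S_N/\tau_N$ converges in law to a random vector $S$. Then $N(\bar\theta_N-\ts)/\tau_N$ and $N(\hat\theta_N-\ts)/\tau_N$ both converge in law to $-H^{-1}S$, and their difference tends to zero in probability.
\end{theorem}

The algorithm does not know $\tau_N$. The same procedure thus inherits central limit theorems, non-central limit theorems under long memory, and stable limit theorems under heavy tails.

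\textbf{Sketch of proof.} The pilot is consistent, at an unknown rate, and this places the bridge in a region where Lemma~\ref{lem:path} applies. A batch of size $n$ lies within distance $6Kn$ of the beginning or the end of the bridge. Hence two applications of the ergodic theorem, one forwards from the beginning and one backwards from the end, control all batches at once without any rate. The remainder in \eqref{eq:identity} is then $o_P(1)$ times a sum of score fluctuations over geometrically spaced scales, and that sum is $\mathcal{O}_P(b_N)$.

\textbf{Related work.} For independent data and strongly convex objectives, matching the ERM in one pass with linear memory is due to \citet{ruppert1988} and \citet{polyak1992}, and in finite samples to \citet{frostig2015}. Recently, \citet{shen2026} treated non-mixing data under martingale-type conditions on the covariates and the noise. They study the last iterate, whose limiting covariance depends on the learning rate. Refining a consistent pilot is a classical device, both offline \citep[Section~5.7]{vaart1998} and in recursive estimation \citep{lai2006}. To our knowledge, Theorem~\ref{thm:ergodic} is the first equivalence result for a linear-memory method under ergodicity alone, even for convex losses.

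\textbf{Behavior under biasedness.} A bias of order $n^{-\kappa}$ per batch adds about $N^{-1}\sum_tn_t^{1-\kappa}$ to the average. The bridge has only $\mathcal{O}(\log N)$ batches, so up to logarithms this is $N^{-\kappa}$, the bias of the ERM itself.

\textbf{Role of the pilot.} Theorem~\ref{thm:ergodic} is asymptotic, as it must be without a rate of ergodicity, and random search may need a number of rounds exponential in $d$. The proof uses only the consistency of $\theta_0$ and $\hat\lambda_\pm$, so any faster consistent pilot can be substituted.

\textbf{Unknown horizon.} Knowledge of $N$ can be removed at an overhead that grows arbitrarily slowly.

\begin{corollary}\label{cor:anytime}
For every non-decreasing sequence $g_N\to\infty$, there is a one-pass algorithm that runs $\mathcal{O}(g_N)$ copies of Algorithm~\ref{algo} at time $N$ and reports an estimate at every time, such that \eqref{eq:equiv} holds for these estimates whenever Assumptions~\ref{a:regular} and~\ref{a:ergodic} do.
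\end{corollary}

\subsection{Non-asymptotic Rates under Long-range Dependence}

Put $\psi_x(N)=\sum_{0\le j\le\log_2N}2^{j(1-x)}$. Then $\psi_x(N)/N$ is of order $N^{-x}$ for $x<1$, and of order $\log(N)/N$ for $x=1$.

\begin{theorem}[BSSG, rates]\label{thm:rates}
In the unbiased case, suppose that Assumption~\ref{a:convex} holds with $\omega(r)\le C_\omega r$ and that Assumption~\ref{a:rates} holds for some $p\ge1$. Let $\bar\theta_N$ be the output of \eqref{eq:bssg} with deterministic $\theta_0\in\Theta$, $0<\gamma\le1/L$, $K\ge6/(\gamma\mu)$, $m=1$ and $M=N\ge K$. Then $\norm{\bar\theta_N-\theta_N^\circ}_p\le\Delta_N$ and $\norm{\bar\theta_N-\hat\theta_N}_p\le2\Delta_N$, where
\[
\Delta_N=\frac1{\mu N}\Big[\frac{8C_r}{\gamma}+24KC_\nu C_r\,\psi_{\sigma+\nu}(N)+144K\Big(C_\omega+\frac1{4\gamma\varrho}\Big)C_r^2\,\psi_{2\sigma}(N)\Big]
\]
and $C_r=D+20C_\sigma/\mu+5D(4C_\nu/\mu)^q$. If moreover $F$ is quadratic and Assumption~\ref{a:rates} holds for every order, with the same $\sigma$ and $\nu$, then both norms are $\mathcal{O}(\psi_{\sigma+\nu}(N)/N)$. The implied constant depends on $d$ only through $D$, $\gamma$, $K$ and the constants in the assumptions.
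\end{theorem}

\textbf{Adaptation to the dependence.} The parameters $\gamma$ and $K$ can be chosen from $\mu$ and $L$ alone. If the scores are martingale differences with covariance $\Sigma$, and Assumption~\ref{a:rates} holds with $p=2$ and $\sigma=1/2$, then with $\Lambda=\operatorname{Tr}(H^{-1}\Sigma H^{-1})$,
\[
\norm{\bar\theta_N-\ts}_2\le\sqrt{\Lambda/N}+\mathcal{O}\big(N^{-1/2-\nu}+N^{-1}\log N\big).
\]
The leading term is that of the ERM for every $\nu>0$, however long the memory of the Hessians.

\textbf{Related work.} \citet{godichon2023} propose to verify their dependence condition through bounds on partial sums. When this is done with a common exponent $\sigma=\nu$, the bound in their Theorem~2 decays more slowly than $N^{-\sigma/2}$. Under Assumption~\ref{a:rates} with $\sigma=\nu<1/2$, Theorem~\ref{thm:rates} gives the offline leading term, which is $\mathcal{O}(N^{-\sigma})$, and a remainder $\mathcal{O}(N^{-2\sigma})$. At the short-memory boundary the remainder is $\mathcal{O}(\log(N)/N)$; compare the term $N^{-3/4}$ that \citet{sheshukova2024} obtain by Richardson--Romberg extrapolation for independent data.

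\subsection{Optimality under Limited Memory}

A \emph{$B$-bit algorithm} keeps a state in $\{0,1\}^B$. Each new state is an arbitrary measurable function of the previous state, the current observation, its index and an independent random seed. The output is a function of the last state and the seed. The algorithm is not restricted to gradients.

Fix $\sigma,\nu\in(0,1/2]$. Let the entries of $G_i\in\R^{d\times d}$ and of $\sqrt d\,\varepsilon_i\in\R^d$ be independent standard fractional Gaussian noises in $i$, with Hurst indices $1-\nu$ and $1-\sigma$ respectively. On the unit ball $\Theta$, consider the unbiased problem
\begin{equation}\label{eq:hard}
f(\theta;\xi_i)=\tfrac12\theta^\top(I_d+W_i)\theta-\varepsilon_i^\top\theta,\qquad W_i=\frac{G_i+G_i^\top}{2\sqrt d}.
\end{equation}
It satisfies Assumption~\ref{a:convex} with $\mu=L=\varrho=1$, and Assumption~\ref{a:rates} for every order with constants free of $d$.

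\begin{theorem}[The price of streaming]\label{thm:lower}
There are positive constants $c,C,N_0$, depending only on $\sigma$ and $\nu$, such that the following holds for \eqref{eq:hard}, all $d\ge1$ and all $N\ge N_0$.
\begin{enumerate}
\item[(a)] The output $\tilde\theta_N$ of every algorithm with at most $d^2$ bits satisfies $\norm{\tilde\theta_N-\hat\theta_N}_2\ge cN^{-\sigma-\nu}$.
\item[(b)] If $\sigma+\nu<1$, then \eqref{eq:bssg} can be run with $Cd\log(Nd)$ bits so that $\norm{\bar\theta_N-\hat\theta_N}_2\le CN^{-\sigma-\nu}$.
\end{enumerate}
\end{theorem}

Under long-range dependence, the best attainable distance to the ERM is therefore of exact order $N^{-\sigma-\nu}$ for every memory budget between $Cd\log(Nd)$ and $d^2$ bits. In this sense the rate in Theorem~\ref{thm:rates} is optimal for quadratic objectives, and for general objectives when $\nu\le\sigma$, up to a logarithm if $\sigma=\nu=1/2$.

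\textbf{Related work.} Quadratic memory barriers for streaming linear regression were found by \citet{dagan2019} and \citet{sharan2019}; they concern the solution of linear equations from few samples. Theorem~\ref{thm:lower} concerns a perfectly conditioned objective and arbitrarily long streams. It limits the accuracy with which the ERM can be reproduced, and is not a lower bound on the risk of estimating $\ts$.

\section{Applications}\label{sec:applications}

\subsection{AR Model}

Let $X_i=\ts X_{i-1}+\varepsilon_i$ be stationary, with $|\ts|<1$ and $\Theta=[-1,1]$, where $(\varepsilon_i)$ is a non-zero stationary ergodic martingale difference sequence with a finite fourth moment. The volatility of $(\varepsilon_i)$ may have arbitrarily long memory. For the squared loss, the scores $-2X_{i-1}\varepsilon_i$ are square-integrable ergodic martingale differences. Theorem~\ref{thm:ergodic} and the central limit theorem of \citet{billingsley1961} give
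\[
\sqrt N(\bar\theta_N-\ts)\Rightarrow\mathcal N\big(0,\ \E[X_0^2\varepsilon_1^2]/\E[X_0^2]^2\big).
\]
This is the insensitivity to long-range dependent white noise that \citet{godichon2023} observed in simulations, established here for Algorithm~\ref{algo}.

\subsection{Regression with Long Memory}

Let $Y_i=\ts X_i+\varepsilon_i$, with $\ts$ interior to $\Theta$, where $(X_i)$ and $(\varepsilon_i)$ are independent standard fractional Gaussian noises with Hurst index $\mathsf h\in(3/4,1)$. For the squared loss, the scores $-2X_i\varepsilon_i$ and the centered Hessians $2(X_i^2-1)$ have autocovariances of order $k^{4\mathsf h-4}$ at lag $k$. Both lie in the second Wiener chaos, where all $L^p$ norms are equivalent. Hence Assumption~\ref{a:rates} holds for every order with $\sigma=\nu=2-2\mathsf h$.

Since $4X_i\varepsilon_i=(X_i+\varepsilon_i)^2-(X_i-\varepsilon_i)^2$, the sum $S_N/N^{1-\sigma}$ converges to a multiple of the difference of two independent Rosenblatt variables \citep{taqqu1975}. By Theorem~\ref{thm:rates}, \eqref{eq:bssg} has the same non-Gaussian limit as least squares, at rate $N^{-\sigma}$. The two estimates differ by $\mathcal{O}(N^{-2\sigma})$, the square of the statistical error.

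\subsection{GARCH Model}

A GARCH$(p,q)$ process with parameter $\theta=(\alpha_0,\dots,\alpha_q,\beta_1,\dots,\beta_p)$ satisfies $X_i=V_i(\ts)^{1/2}\varepsilon_i$, where the $\varepsilon_i$ are independent and identically distributed, and
\begin{equation}\label{eq:garch}
V_i(\theta)=\alpha_0+\sum_{j=1}^q\alpha_jX_{i-j}^2+\sum_{j=1}^p\beta_jV_{i-j}(\theta).
\end{equation}
Take $\xi_i=(X_i,X_{i-1},\dots)$ and the non-convex loss $f(\theta;\xi_i)=X_i^2/V_i(\theta)+\log V_i(\theta)$. On a window $I=(k,k+n]$, compute $f_I$ by restarting \eqref{eq:garch} with $X_i=0$ and $V_i=\alpha_0/(1-\sum_j\beta_j)$ for $i\le k$. Then $\hat\theta_N$ is the Quasi-Maximum Likelihood (QML) estimator, and the number of registers needed for $f_I$ and its gradient depends only on $p$ and $q$.

\begin{corollary}\label{cor:garch}
Let $\Theta\subset(0,\infty)\times[0,\infty)^{p+q}$ be compact and convex, with $\sum_j\beta_j<1$ on $\Theta$ and with $\ts$ in its interior. Suppose that $(X_i)$ is strictly stationary and non-anticipative, and that the polynomials $\sum_{j\ge1}\alpha_j^*z^j$ and $1-\sum_j\beta_j^*z^j$ have no common root. Suppose also that $\varepsilon_1^2$ is non-degenerate, $\E[\varepsilon_1^2]=1$ and $\E[\varepsilon_1^4]<\infty$. Then the output of Algorithm~\ref{algo} satisfies $\sqrt N(\bar\theta_N-\hat\theta_N)\to0$ in probability, and
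\[
\sqrt N(\bar\theta_N-\ts)\Rightarrow\mathcal N\big(0,\ (\E[\varepsilon_1^4]-1)H^{-1}\big).
\]
\end{corollary}

Apart from the convexity of $\Theta$, these are the conditions under which \citet{francq2004} proved asymptotic normality of the offline estimator. No moment of $X_i$ is assumed, so integrated GARCH is covered. Recursive QML procedures have been studied by \citet{gerencser2012} and \citet{werge2022}, among others. We are not aware of one that has been proved equivalent to the QML estimator under these conditions and without an initial guess near $\ts$.

\section{Conclusions and Future Work}\label{sec:conclusion}

Time-varying mini-batches and averaging cannot by themselves remove the effect of arbitrary ergodic dependence. Batches that grow and then shrink, combined with an extrapolation at each halving, can. To first order, one pass with linear memory then reproduces the ERM under the assumptions of the offline theory. For quadratic problems with long memory, the remaining distance is the product of the fluctuations of the scores and of the Hessians, and quadratic memory is needed to reduce its order.

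\textbf{Future perspectives.} Several questions remain. (a) For non-quadratic objectives with $\sigma<\nu$, we do not know whether the term $N^{-2\sigma}$ in the distance to the ERM is necessary. (b) The overhead in Corollary~\ref{cor:anytime} may be reducible to a constant. (c) Theorem~\ref{thm:ergodic} requires twice differentiable losses, which excludes quantiles and the geometric median. (d) Our results are theoretical; we have not optimized the constants or studied the method numerically.

\appendix

\section{Proofs}\label{sec:proofs}

We prove the pathwise lemma first, and then the theorems in the order in which they were stated.

\begin{proof}[Proof of Lemma~\ref{lem:path}]
(a) Each of the three cases in \eqref{eq:bssg} gives $n_{t+1}(a_{t+1}-y_{t+1})=n_t(a_t-z_t)$. By the definition of $z_t$,
\[
n_t(a_t-z_t)=n_t(a_t-y_t)+n_t(y_t-x_t)+\gamma n_t\nabla f_{I_t}(x_t).
\]
Since $a_1=y_1$ and $n_T=m$, summing over $t$ yields
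\[
\frac m\gamma(a_T-z_T)=\sum_{t=1}^Tn_t\Big(\frac{y_t-x_t}{\gamma}+\nabla f_{I_t}(x_t)\Big).
\]
As in \citet{polyak1992}, we linearize around $\ts$. This gives \eqref{eq:identity} with
\[
R_t=\big[\nabla f_{I_t}(x_t)-\nabla f_{I_t}(\ts)-\nabla F(x_t)\big]+\big[\nabla F(x_t)-H(x_t-\ts)\big]+\frac{y_t-x_t}{\gamma}.
\]
The bound on $R_t$ follows from $\norm{x_t-\ts}\le e_t$ and $\norm{y_t-x_t}=\operatorname{dist}(y_t,\Theta)\le(e_t-\varrho)_+$.

(b) By \eqref{eq:convex} and $\gamma L\le1$, every $\theta\in\Theta$ satisfies
\[
\norm{\theta-\gamma\nabla F(\theta)-\ts}^2\le\norm{\theta-\ts}^2-\gamma\langle\nabla F(\theta),\theta-\ts\rangle\le(1-\gamma\mu/2)^2\norm{\theta-\ts}^2 .
\]
Put $\chi=1-\gamma\mu/4$. Together with \eqref{eq:offset}, this gives
\[
\norm{z_t-\ts}\le\chi e_t+\gamma s_{I_t}\le\chi e_t+(1-\chi)v_{j(t)} .
\]
Call the distance of a point to $\ts$ its error, and note that $\chi^K\le e^{-3/2}<1/4$. If a stage of level $j$ starts with error $E$, then all its $y_t$ and $z_t$ have error at most $\max\{E,v_j\}$, and its last $z_t$ has error at most $E/4+v_j$.

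By induction, $r_j\ge2v_j$, because $r_{j+1}=r_j/2+v_j\ge2v_j\ge2v_{j+1}$. Hence also $r_{j+1}\le r_j$.

For $0\le j\le J$, let $E_j$ and $A_j$ be the errors of $y_t$ and $a_t$ at the start of the first stage of level $j$. Then $E_0=A_0\le r_0$, and
\[
E_{j+1}\le E_j/4+v_j,\qquad A_{j+1}\le(A_j+E_{j+1})/2 .
\]
The first inequality gives $E_j\le r_j$. The two together give $A_{j+1}+E_{j+1}\le(A_j+E_j)/2+2v_j$, so that $A_j+E_j\le2r_j$. The anchor does not move once level $J$ is reached. From then on its error is $A_J\le2r_J$.

Let $E_j'$ be the error of $y_t$ at the start of the last stage of level $j$, so that $E_J'=E_J$. For $j<J$, the rule $y_{t+1}=2z_t-a_t$ gives
\[
E_j'\le2(E_{j+1}'/4+v_{j+1})+2r_J\le E_{j+1}'/2+3r_j .
\]
By downward induction, $E_j'\le6r_j$. Thus all $y_t$ and $z_t$ of level $j$ have error at most $6r_j$, and $\norm{a_T-z_T}\le2r_J+6r_0\le8r_0$.

Every inequality between random quantities used in this argument is linear with non-negative coefficients. By Minkowski's inequality, the same argument applies to their $L^p$ norms.
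\end{proof}

We record for later use that the recursion for $r_j$ has the solution
\begin{equation}\label{eq:r}
2^jr_j=r_0+\sum_{i<j}2^{i+1}v_i .
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:sgd}]
\emph{Step 1: a linear representation.} Let $N_t=n_1+\dots+n_t$, and let $\bar h_t$ and $\bar\varepsilon_t$ be the means over batch $t$. Then $\theta_t=(1-\gamma_t\bar h_t)\theta_{t-1}+\gamma_t\bar\varepsilon_t$. Put
\[
u_t=\sum_{s\ge t}c_s\prod_{t<r\le s}(1-\gamma_r\bar h_r),\qquad w_i=\frac{\gamma_tu_t}{n_t}\quad\text{for }i\in I_t,\qquad C_t=\sum_{s\ge t}c_s .
\]
Then $N\check\theta_N=u_0\theta_0+\sum_{i\le N}w_i\varepsilon_i$. Given $(h_i)$, the variable $\sqrt N\check\theta_N$ is therefore Gaussian with variance $N^{-1}\sum_iw_i^2$. From $u_T=c_T$ and $u_{t-1}=c_{t-1}+u_t-\sum_{i\in I_t}h_iw_i$, we get
\begin{equation}\label{eq:u}
u_t=C_t-\sum_{N_t<i\le N}h_iw_i .
\end{equation}

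\emph{Step 2: consequences of efficiency.} For $\lambda\in\{1,2\}$, write $u^{(\lambda)}$ and $w^{(\lambda)}$ for these quantities when $h_i\equiv\lambda$. A Gaussian sequence that tends to zero in probability has vanishing variance. Hence there is $\eta=\eta_N\to0$, with $\eta\ge1/N$, such that
\[
\sum_{i\le N}(\lambda w_i^{(\lambda)}-1)^2\le\eta^2N,\qquad\lambda=1,2 .
\]
By \eqref{eq:u} and the Cauchy--Schwarz inequality,
\begin{equation}\label{eq:ulambda}
|u_t^{(\lambda)}-C_t+(N-N_t)|\le\eta N\qquad\text{for all }t .
\end{equation}
Call $i$ \emph{regular} if $|\lambda w_i^{(\lambda)}-1|\le1/6$ for both values of $\lambda$. This property depends only on the schedule, and at most $72\eta^2N$ indices lack it. If $i\in I_t$ is regular, then by \eqref{eq:ulambda},
\[
\frac14\le w_i^{(1)}-w_i^{(2)}=\frac{\gamma_t}{n_t}\big(u_t^{(1)}-u_t^{(2)}\big)\le\frac{\gamma_t}{n_t}\,2\eta N .
\]
It follows that $|u_t^{(1)}|=w_i^{(1)}n_t/\gamma_t\le10\eta N$. Using $\gamma_t\le\Gamma$ and \eqref{eq:ulambda} once more, we obtain
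\begin{equation}\label{eq:regular}
\frac{\gamma_t}{n_t}\ge\frac1{8\eta N},\qquad n_t\le8\Gamma\eta N,\qquad|C_t-(N-i)|\le(11+8\Gamma)\eta N .
\end{equation}

\emph{Step 3: a flat window.} Let $\ell=\ell_N=\lceil\sqrt\eta N\rceil$, so that $\ell\to\infty$, $\eta N=o(\ell)$ and $\ell=o(N)$. Call a window of length $\ell$ in $(0,N]$ \emph{good} if at least half of its indices are regular. Each index lies in at most $\ell$ such windows, so at most $144\eta^2N$ of them are not good. For large $N$ there are at least $N/2$ good windows.

Suppose that $h_i=0$ on a good window $I$, and put $V=\sum_{\max I<i\le N}h_iw_i$. Let $i\in I\cap I_t$ be regular, with $N_t\le\max I$. By \eqref{eq:u}, $u_t=C_t-V$, and \eqref{eq:regular} gives
\[
|w_i|\ge\frac{|N-V-i|-(11+8\Gamma)\eta N}{8\eta N}.
\]
The condition $N_t\le\max I$ excludes at most $8\Gamma\eta N$ regular indices of $I$. At most $\ell/4+1$ indices satisfy $|N-V-i|\le\ell/8$. For large $N$, at least $\ell/8$ indices therefore have $|w_i|\ge\ell/(128\eta N)$, and
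\begin{equation}\label{eq:blowup}
\frac1N\sum_{i\le N}w_i^2\ge2^{-17}\frac{\ell^3}{\eta^2N^3}\ge2^{-17}\eta^{-1/2}.
\end{equation}
This holds whatever the values of $h_i$ outside $I$.

\emph{Step 4: the stream.} Choose an infinite set $\mathcal S$ of horizons with $\sum_{N\in\mathcal S}\ell_N/N<1$. Mark each pair $(k,N)\in\Z\times\mathcal S$ independently with probability $1/N$. Set $h_i=0$ if $i\in(k,k+\ell_N]$ for some marked pair $(k,N)$, and $h_i=1$ otherwise. The sequence $(h_i,\varepsilon_i)$ is a shift-equivariant function of an independent and identically distributed sequence, so it is stationary and ergodic. Moreover, $\mathbb P(h_1=0)\le\sum_{N\in\mathcal S}\ell_N/N<1$.

For large $N\in\mathcal S$, the probability that $h$ vanishes on a good window is at least $1-(1-1/N)^{N/2}\ge1-e^{-1/2}$. On this event, \eqref{eq:blowup} bounds the conditional variance of the conditionally Gaussian variable $\sqrt N\check\theta_N$ from below by a quantity that tends to infinity. Hence $\sqrt N\check\theta_N$ is not bounded in probability.
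\end{proof}

The next lemma covers the three tournaments of Algorithm~\ref{algo}. Only the last few rounds matter, which is why no rate is needed.

\begin{lemma}\label{lem:tournament}
Let $\phi$ be a bounded measurable function on $U$ such that $\{\phi<\inf\phi+\epsilon\}$ has positive uniform measure for every $\epsilon>0$. For each $m$, let $\phi_{m,1},\dots,\phi_{m,m}$ be random functions such that $\sup_U|\phi_{m,m-l}-\phi|\to0$ in probability as $m\to\infty$, for each fixed $l\ge0$. Let $u_1',\dots,u_m'$ be independent and uniform on $U$, let $u_0\in U$, and let $u_k$ minimize $\phi_{m,k}$ over $\{u_{k-1},u_k'\}$. Then $\phi(u_m)$ and $\phi_{m,m}(u_m)$ tend to $\inf\phi$ in probability.
\end{lemma}

\begin{proof}
Put $\epsilon_k=\sup_U|\phi_{m,k}-\phi|$. Then $\phi(u_k)\le\min\{\phi(u_{k-1}),\phi(u_k')\}+2\epsilon_k$. For $l\le m$, it follows that
\[
\phi(u_m)\le\min_{m-l<k\le m}\phi(u_k')+2\sum_{m-l<k\le m}\epsilon_k .
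\]
For fixed $l$, the sum tends to zero in probability. The law of the minimum does not depend on $m$, and it concentrates at $\inf\phi$ as $l\to\infty$. Finally, $|\phi_{m,m}(u_m)-\phi(u_m)|\le\epsilon_m$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:ergodic}]
\emph{Step 1: laws of large numbers.} By Assumption~\ref{a:regular} and Taylor's formula, $f(\cdot\,;\xi_1)$ is an integrable random element of the separable Banach space $C^2(\cB)$. Hence $F\in C^2(\cB)$, and $\E[\nabla f(\ts;\xi_1)]=\nabla F(\ts)=0$. The pointwise ergodic theorem holds for integrable random elements of a separable Banach space \citep[Section~4.2]{krengel1985}. Applied in both directions of time, it shows that almost surely
\begin{equation}\label{eq:birkhoff}
X_l^+=l\,\norm{\bar f_{(0,l]}-F}_{C^2}=o(l)\qquad\text{and}\qquad X_l^-=l\,\norm{\bar f_{(-l,0]}-F}_{C^2}=o(l).
\end{equation}
Put $\eta_I=\norm{f_I-F}_{C^2}$. By stationarity and the bias bound, $\eta_I\to0$ in probability as $|I|\to\infty$, uniformly in the position of $I$.

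Let $\lambda_-$ and $\lambda_+$ be the smallest and largest eigenvalues of $H$, and put $\mu=\lambda_-/2$ and $L=2\lambda_+$. Shrink $\cB$ so that the spectrum of $\nabla^2F$ lies in $[\mu,L]$ on $\cB$, and let $\varrho$ be its radius. For $\theta\in\cB$, we have $\nabla F(\theta)=A(\theta-\ts)$ for a symmetric matrix $A$ with spectrum in $[\mu,L]$. Thus Assumption~\ref{a:convex} holds with $\cB$ in place of $\Theta$. In this proof, $\omega$, $\nu_I$ and $s_I$ refer to $\cB$. Then $\sigma_I\le\eta_I$ and $\nu_I\le\eta_I$.

\emph{Step 2: the pilot and the ERM.} We use the covering argument of \citet{wald1949}. For $\theta\ne\ts$, monotone convergence shows that the expected infimum of $f(\cdot\,;\xi_1)$ over a shrinking neighborhood of $\theta$ increases to $F(\theta)>F(\ts)$. By compactness, there are $c>0$ and finitely many neighborhoods that cover $\Theta\setminus\operatorname{int}\cB$, on each of which the expected infimum exceeds $F(\ts)+2c$. In particular, $F>F(\ts)+2c$ outside $\cB$. Apply the ergodic theorem to these infima, and use the bias bound. It follows that $f_I>F(\ts)+c$ on $\Theta\setminus\cB$, with probability tending to one as $|I|\to\infty$.

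Put $\phi=\min\{F,F(\ts)+c\}$ and $\phi_I=\min\{f_I,F(\ts)+c\}$. With Step 1, we get $\sup_\Theta|\phi_I-\phi|\to0$ in probability, uniformly in the position of $I$. A point that minimizes $f_I$ over a set also minimizes $\phi_I$ over that set. Hence $\phi(\hat\theta_N)\to F(\ts)$ and, by Lemma~\ref{lem:tournament}, $\phi(\theta_0)\to F(\ts)$ in probability. Since $\phi(\theta)-F(\ts)\ge\min\{c,\mu\norm{\theta-\ts}^2/2\}$, both $\hat\theta_N$ and $\theta_0$ are consistent.

With probability tending to one, $\hat\theta_N$ is interior to $\cB$, and
\[
0=\nabla f_{(0,N]}(\hat\theta_N)=S_N/N+\mathcal{O}_P(N^{-\kappa})+(H+o_P(1))(\hat\theta_N-\ts).
\]
As $S_N=\mathcal{O}_P(b_N)$, $b_N\ge\sqrt N$ and $\kappa>1/2$, we conclude that $\hat\theta_N=\theta_N^\circ+o_P(b_N/N)$. It remains to prove the first part of \eqref{eq:equiv}.

Let $\epsilon=\norm{\theta_0-\ts}+1/m$. When $\epsilon\le\varrho$,
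\[
\sup_{\norm u=1}|Q_I(u)-u^\top Hu|\le\eta_I+\sup_{\norm{\theta-\ts}\le\epsilon}\norm{\nabla^2F(\theta)-H}.
\]
The right-hand side tends to zero in probability, so Lemma~\ref{lem:tournament} gives $\hat\lambda_\pm\to\lambda_\pm$ in probability. We may therefore work on the event that $\theta_0\in\cB$ and $\hat\lambda_\pm\in[\lambda_\pm/2,2\lambda_\pm]$. On this event,
\[
\frac1{8\lambda_+}\le\gamma\le\frac1L\qquad\text{and}\qquad\frac6{\gamma\mu}=\frac{48\hat\lambda_+}{\lambda_-}\le K\le\Big\lceil\frac{400\lambda_+}{\lambda_-}\Big\rceil .
\]
Only finitely many values of $K$ are possible, so it suffices to treat each of them separately. For fixed $K$, the batches are deterministic and $T\le4K(J+1)=\mathcal{O}(\log N)$. The randomness of $\theta_0$ and $\gamma$ causes no difficulty, because Lemma~\ref{lem:path} holds pathwise.

\emph{Step 3: all batches are accurate at once.} Every batch of size $n$ lies within distance $6Kn$ of one end of the bridge. Indeed, a growing stage ends less than $2Kn$ after the beginning, a shrinking stage starts less than $2(K+1)n$ before the end, and at level $J$ the whole bridge is shorter than $6Kn$. The sum over a batch is a difference of two partial sums taken from that end. Hence $\max_t\norm{\bar f_{I_t}-F}_{C^2}$ is at most the larger of two random variables which, by stationarity, have the laws of
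\[
2\sup_{n\ge m}\ \frac1n\max_{l\le6Kn}X_l^{+}\qquad\text{and}\qquad2\sup_{n\ge m}\ \frac1n\max_{l\le6Kn}X_l^{-}.
\]
Both tend to zero almost surely as $m\to\infty$, by \eqref{eq:birkhoff}.

Let $Z^*$ be the largest of the $T$ variables $Z_k$ attached to the batches. Then $\E[(Z^*)^\zeta]=\mathcal{O}(\log N)$, so $Z^*=\mathcal{O}_P((\log N)^{1/\zeta})$ and $Z^*m^{-\kappa}=o_P(1)$. Therefore
\begin{equation}\label{eq:allgood}
\eta^*=\max_{t\le T}\eta_{I_t}=o_P(1).
\end{equation}

\emph{Step 4: localization.} On the event $\eta^*\le\mu/4$, we have $s_{I_t}=\sigma_{I_t}$ for all $t$. Apply Lemma~\ref{lem:path} to the recursion projected onto $\cB$, with
\[
v_j=\frac4\mu\max\{\sigma_{I_t}:j(t)\ge j\}.
\]
By Step 2 and \eqref{eq:allgood}, $r_0=o_P(1)$. On the event $6r_0\le\varrho$, every $y_t$ lies in $\cB$. The projections onto $\cB$ and onto $\Theta$ then both leave $y_t$ unchanged, so this recursion is the one that Algorithm~\ref{algo} runs. With probability tending to one, the norm of the right-hand side of \eqref{eq:identity} is thus at most
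\begin{equation}\label{eq:rhs}
64\lambda_+mr_0+24K\big(\eta^*+\omega(6r_0)\big)\sum_{j=0}^Jm2^jr_j .
\end{equation}

\emph{Step 5: summing over the levels.} Bound the maximum in $v_i$ by a sum. Then \eqref{eq:r} gives
\[
m2^jr_j\le mr_0+\frac{16}\mu\sum_{t=1}^Tn_t\sigma_{I_t}\min\{2^{j-j(t)},1\},
\]
and hence
\[
\sum_{j=0}^Jm2^jr_j\le(J+1)mr_0+\frac{16}\mu\sum_{t=1}^T\big(J-j(t)+2\big)\,n_t\sigma_{I_t}.
\]
By Assumption~\ref{a:ergodic}, $n_t\sigma_{I_t}\le n_t\norm{\nabla\bar f_{I_t}(\ts)}+Z^*N^{1-\kappa}$. By stationarity, the definition of $b_N$ and $m2^J\le N$,
\[
\E\big[n_t\norm{\nabla\bar f_{I_t}(\ts)}\big]=\E[\norm{S_{n_t}}]\le b_N\sqrt{n_t/N}\le b_N2^{-(J-j(t))/2}.
\]
Each level has at most $4K$ batches, and $\sum_{l\ge0}(l+2)2^{-l/2}<\infty$. The terms $(J+1)mr_0$ and $T(J+2)Z^*N^{1-\kappa}$ are $o_P(\sqrt N)$. Thus $\sum_jm2^jr_j=\mathcal{O}_P(b_N)$, and \eqref{eq:rhs} is $o_P(b_N)$.

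Finally, $\sum_tn_t\nabla f_{I_t}(\ts)$ differs from $S_N$ by a bias of norm at most $TZ^*N^{1-\kappa}$ and by at most $3m^2+m=o(\sqrt N)$ integrable scores. This difference is $o_P(\sqrt N)$. Hence \eqref{eq:identity} gives $mM\,H(\bar\theta_N-\ts)=-S_N+o_P(b_N)$. Since $mM/N\to1$ and $S_N=\mathcal{O}_P(b_N)$, this proves \eqref{eq:equiv}. Under the last hypotheses of the theorem, $b_N=\mathcal{O}(\tau_N)$, and the limit laws follow.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:anytime}]
Let $(k_r)_{r\ge2}$ be non-decreasing integers with $1\le k_r\le r/2$ and $k_r\to\infty$. For each $r$ and each multiple $N'$ of $2^{r-k_r}$ in $[2^r,2^{r+1})$, run a copy of Algorithm~\ref{algo} on the window $(2^{r-k_r},N']$. At a time $N\in[2^r,2^{r+1})$, report the output of the copy with the largest $N'\le N$.

The estimates in the proof of Theorem~\ref{thm:ergodic} are uniform in the starting time, so the expansion in \eqref{eq:equiv} holds for this copy on its own window. The copy omits two windows of length at most $2^{-k_r}N$. Their score sums have expected norm at most $2^{-k_r/2}b_N=o(b_N)$. Since $(b_N)$ is non-decreasing, \eqref{eq:equiv} follows for the reported estimate.

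A copy that is active at time $N$ has $r-k_r<\log_2N<r+1$, and hence $r<2\log_2N$. With $k=k_{\lceil2\log_2N\rceil}$, at most $(k+1)2^k$ copies are active. This is $\mathcal{O}(g_N)$ if $(k_r)$ grows slowly enough.
\end{proof}

We now turn to the non-asymptotic results.

\begin{proof}[Proof of Theorem~\ref{thm:rates}]
Since $q\ge1$, we have $(x-\mu/4)_+\le(\mu/4)(4x/\mu)^q$ for $x\ge0$. Since $q\nu\ge\sigma$, every window of length $n$ satisfies
\[
\norm{s_I}_{2p}\le C_sn^{-\sigma},\qquad C_s=C_\sigma+D(\mu/4)(4C_\nu/\mu)^q .
\]
Note that $C_r=D+20C_s/\mu$. Apply Lemma~\ref{lem:path}(b) in $L^{2p}$ with $v_j=4C_s2^{-j\sigma}/\mu$. By \eqref{eq:r} and $\sigma\le1/2$,
\[
2^jr_j\le D+2v_0\Big(1+\sum_{i<j}2^{i(1-\sigma)}\Big)\le D+\frac{2v_0\,2^{j(1-\sigma)}}{\sqrt2-1}\le C_r2^{j(1-\sigma)} .
\]
Hence $\norm{e_t}_{2p}\le6C_rn_t^{-\sigma}$ and $\norm{a_T-z_T}_p\le8C_r$. Put $C_\omega'=C_\omega+1/(4\gamma\varrho)$. The inequality $(x-\varrho)_+\le x^2/(4\varrho)$ and the Cauchy--Schwarz inequality give
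\[
\norm{R_t}_p\le6C_\nu C_rn_t^{-\sigma-\nu}+36C_\omega'C_r^2n_t^{-2\sigma}.
\]
In the unbiased case, the left-hand side of \eqref{eq:identity} is $NH(\bar\theta_N-\theta_N^\circ)$. Summing over the at most $4K$ batches of each level yields $\norm{\bar\theta_N-\theta_N^\circ}_p\le\Delta_N$.

Next let $I=(0,N]$. Optimality of the ERM gives $\langle\nabla f_I(\hat\theta_N),\hat\theta_N-\ts\rangle\le0$. By \eqref{eq:convex} and \eqref{eq:offset},
\[
\mu\norm{\hat\theta_N-\ts}^2\le\big(s_I+\tfrac\mu4\norm{\hat\theta_N-\ts}\big)\norm{\hat\theta_N-\ts}.
\]
Thus $\norm{\hat\theta_N-\ts}\le\hat e$, where $\hat e=4s_I/(3\mu)$ satisfies $\norm{\hat e}_{2p}\le C_rN^{-\sigma}$. If $\hat e<\varrho$, then $\nabla f_I(\hat\theta_N)=0$, so that $\norm{H(\hat\theta_N-\theta_N^\circ)}\le(\nu_I+\omega(\hat e))\hat e$. In any case, $\norm{\hat\theta_N-\theta_N^\circ}\le\hat e+\sigma_I/\mu\le2\hat e$. Therefore
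\begin{equation}\label{eq:erm}
\mu\norm{\hat\theta_N-\theta_N^\circ}\le(\nu_I+\omega(\hat e))\hat e+2\mu\hat e\,\mathbf 1_{\{\hat e\ge\varrho\}}.
\end{equation}
As $\mu\le1/\gamma$, the $L^p$ norm of the right-hand side is at most $C_\nu C_rN^{-\sigma-\nu}+8C_\omega'C_r^2N^{-2\sigma}$. This is at most $\mu\Delta_N$, because $\psi_x(N)\ge N^{1-x}/2$ for $x\in(0,1]$. The triangle inequality gives $\norm{\bar\theta_N-\hat\theta_N}_p\le2\Delta_N$.

If $F$ is quadratic, then $\omega=0$. In $R_t$ and in \eqref{eq:erm}, we use instead
\[
(x-\varrho)_+\le x\mathbf 1_{\{x\ge\varrho\}}\le\varrho\,(x/\varrho)^{1+\nu/\sigma},
\]
together with the bounds on $e_t$ and $\hat e$ in $L^{p(1+\nu/\sigma)}$. This gives $\norm{R_t}_p=\mathcal{O}(n_t^{-\sigma-\nu})$ and $\norm{\hat\theta_N-\theta_N^\circ}_p=\mathcal{O}(N^{-\sigma-\nu})$, which proves the last claim.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
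All constants in this proof are independent of $d$. We use three standard facts.
\begin{enumerate}
\item[(F1)] If $G$ is a $d\times d$ matrix of independent standard Gaussian variables, then each moment of $\norm G/\sqrt d$ is bounded uniformly in $d$ \citep[Theorem~4.4.5]{vershynin2018}.
\item[(F2)] For standard fractional Gaussian noise with Hurst index $\mathsf h$, the sum over a window of length $n$ has variance $n^{2\mathsf h}$. Its conditional variance given any set of earlier values is at least $c\,n^{2\mathsf h}$, by the moving average representation of \citet{mandelbrot1968}. By time reversal, the same holds given any set of later values.
\item[(F3)] If $X$ is Gaussian in $\R^k$ with covariance $\tau^2I_k$, and $X'$ takes at most $2^B$ values, then $\E[\norm{X-X'}^2]\ge k\tau^22^{-2B/k}$ \citep[Chapter~10]{cover2006}.
\end{enumerate}
For \eqref{eq:hard}, we have $F(\theta)=\norm\theta^2/2$, and $\sigma_I$ and $\nu_I$ are the norms of the means of $\varepsilon_i$ and $W_i$ over $I$. By (F1) and (F2), Assumption~\ref{a:rates} holds for every order, uniformly in $d$.

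(a) Write $\bar W$ and $\bar\varepsilon$ for the means over $(0,N]$, and put $Y=\bar\varepsilon-\bar W\bar\varepsilon$. If $\norm{\bar W}\le1/2$ and $\norm{\bar\varepsilon}\le1/2$, then $\hat\theta_N=(I_d+\bar W)^{-1}\bar\varepsilon$, and $\norm{\hat\theta_N-Y}\le2\norm{\bar W}^2\norm{\bar\varepsilon}$. The probability of the opposite event decays faster than every power of $N$, and $\hat\theta_N-Y$ is bounded in $L^4$. Hence
\begin{equation}\label{eq:second}
\norm{\hat\theta_N-Y}_2=\mathcal{O}(N^{-\sigma-2\nu}).
\end{equation}

It remains to bound $\norm{\tilde\theta_N-Y}_2$ from below. By conditioning on the seed, we may assume that the algorithm is deterministic. Let $n=\lfloor N/2\rfloor$, let $\mathcal M$ be the state after $n$ observations, and put $V=\sum_{i=1}^nW_i$. Define
\[
\mathcal G_0=\sigma(\varepsilon_1,\dots,\varepsilon_n,W_{n+1},\dots,W_N),\qquad\mathcal G=\sigma(\mathcal G_0,\mathcal M,\varepsilon_{n+1},\dots,\varepsilon_N),
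\]
and $V'=V-\E[V\mid\mathcal G]$. The output is $\mathcal G$-measurable, so
\[
\norm{\tilde\theta_N-Y}_2\ge\norm{Y-\E[Y\mid\mathcal G]}_2=\norm{V'\bar\varepsilon}_2/N .
\]

Given $\varepsilon_1,\dots,\varepsilon_n$, the later $\varepsilon_i$ are independent of $(W_1,\dots,W_N,\mathcal M)$. Hence $\E[V\mid\mathcal G]=\E[V\mid\mathcal G_0,\mathcal M]$, and $V'$ is a function of $W_1,\dots,W_N,\varepsilon_1,\dots,\varepsilon_n$. Given these variables, $\bar\varepsilon$ has covariance $(\tau_1^2/d)I_d$, where $\tau_1^2\ge cN^{-2\sigma}$ is deterministic by (F2). With $\norm\cdot_{\mathrm F}$ the Frobenius norm, this gives
\[
\E[\norm{V'\bar\varepsilon}^2]\ge\frac{\tau_1^2}d\,\E[\norm{V'}_{\mathrm F}^2].
\]

The symmetric matrices form a space of dimension $k=d(d+1)/2\ge d^2/2$. In an orthonormal basis of this space, the coordinates of $\sqrt d\,W_i$ are independent standard fractional Gaussian noises. Given $\mathcal G_0$, the matrix $V$ is therefore Gaussian with covariance $(\tau_2^2/d)I_k$, where $\tau_2^2\ge cN^{2-2\nu}$ by (F2). Also given $\mathcal G_0$, the matrix $\E[V\mid\mathcal G_0,\mathcal M]$ takes at most $2^{d^2}$ values. By (F3),
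\[
\E[\norm{V'}_{\mathrm F}^2]\ge k\,\frac{\tau_2^2}d\,2^{-2d^2/k}\ge\frac{d\,\tau_2^2}{32}.
\]
Combining the last three displays gives $\norm{\tilde\theta_N-Y}_2\ge\tau_1\tau_2/(\sqrt{32}\,N)\ge cN^{-\sigma-\nu}$. Together with \eqref{eq:second}, this proves (a) for large $N$.

(b) Take $\theta_0=0$, $\gamma=1$, $K=6$ and $m=1$. In exact arithmetic, the bound is the last claim of Theorem~\ref{thm:rates}. For finite precision, let $\delta$ be the largest power of two with $\delta\sqrt d\le N^{-2}$. Round each query point $x_t$ towards zero to the grid $\delta\Z^d$, and round each individual gradient to the same grid.

The rounded run satisfies $z_t=x_t-\nabla f_{I_t}(x_t)-g_t$, where $x_t=\mathcal P_\Theta(y_t)$ and $\norm{g_t}\le(1+\nu_{I_t})N^{-2}$. It is thus an exact run for the batch losses $f_{I_t}+\langle g_t,\cdot\rangle$. This perturbation leaves $\nu_{I_t}$ unchanged. It changes $\sigma_{I_t}$ and the linear term $N^{-1}\sum_tn_t\nabla f_{I_t}(\ts)$ by $\mathcal{O}(N^{-2})$ in every $L^p$. Averaging the rounded query points adds an error of at most $N^{-2}$. The proof of Theorem~\ref{thm:rates} therefore gives the same order.

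Finally, stop and return $0$ if $\norm{W_i}+\norm{\varepsilon_i}>N$ for some $i\le N$. The probability of this event decays faster than every power of $N$. Outside it, all stored numbers have size $\mathcal{O}(N^2)$. They are integer multiples of $\delta4^{-J}$, since batch sizes are powers of two and the anchor is averaged $J$ times. Each of the $\mathcal{O}(d)$ stored numbers thus needs $\mathcal{O}(\log(Nd))$ bits.
\end{proof}

\section{Verification of Assumptions~\ref{a:regular} and~\ref{a:ergodic} for the GARCH Model}\label{sec:garchproof}

\begin{proof}[Proof of Corollary~\ref{cor:garch}]
\textbf{Regularity.} Under the stated conditions, \citet[proofs of Theorems~2.1 and~2.2]{francq2004} provide the following facts.
\begin{itemize}
\item The process is ergodic, $f(\ts;\xi_1)$ is integrable, and $F(\theta)>F(\ts)$ for $\theta\ne\ts$.
\item The Hessian of the loss at $\ts$ is integrable, and its mean $H$ is positive definite.
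\item The suprema of the third derivatives of the loss over a neighborhood of $\ts$ are integrable.
\item The scores are martingale differences with covariance $(\E[\varepsilon_1^4]-1)H$.
\end{itemize}
In addition, $f\ge\log\min_\Theta\alpha_0$. Hence Assumption~\ref{a:regular} holds, and $b_N=\mathcal{O}(\sqrt N)$.

\textbf{Bias.} Put $\pi_0(\theta)=\alpha_0/(1-\sum_j\beta_j)$, and define $\pi_j(\theta)\ge0$ for $j\geq1$ by
\[
\sum_{j\ge1}\pi_j(\theta)z^j=\frac{\sum_{j=1}^q\alpha_jz^j}{1-\sum_{j=1}^p\beta_jz^j}.
\]
By compactness, there is $\lambda\in(0,1)$ such that the denominator is bounded away from zero for $|z|\le1/\lambda$ and $\theta\in\Theta$. By Cauchy's estimates, $\pi_j$ and its first two derivatives in $\theta$ are $\mathcal{O}(\lambda^j)$, uniformly on $\Theta$. The stationary variance and the variance restarted at time $k$ are
\[
V_i=\pi_0+\sum_{j\ge1}\pi_jX_{i-j}^2,\qquad\tilde V_i=\pi_0+\sum_{1\le j<i-k}\pi_jX_{i-j}^2 .
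\]
Let $Y_i=1+\sum_{j\ge0}\lambda^jX_{i-j}^2$. Both variances are at least $\min_\Theta\alpha_0>0$. They and their first two derivatives are bounded by $CY_i$. Their difference and its first two derivatives are bounded by $C\lambda^{i-k}Y_k$. As $X_i^2\le Y_i$, differentiating $X_i^2/V_i+\log V_i$ shows that the two losses, and their first two derivatives, differ by at most $C\lambda^{i-k}Y_kY_i^3$ on $\Theta$. The bias bound of Assumption~\ref{a:ergodic} therefore holds with $\kappa=1$ and
\[
Z_k=CY_k\sum_{i>k}\lambda^{i-k}Y_i^3 .
\]

A strictly stationary GARCH process of this type has a finite moment of some positive order \citep[Lemma~2.3]{berkes2003}. Hence $\E[Y_0^{4\zeta}]<\infty$ for some $\zeta\in(0,1/4]$. Subadditivity of $x\mapsto x^\zeta$ and H\"older's inequality give
\[
\E[Z_k^\zeta]\le C^\zeta\,\E[Y_0^{4\zeta}]\sum_{j\ge1}\lambda^{j\zeta}<\infty .
\]
Thus Assumption~\ref{a:ergodic} holds. The corollary follows from Theorem~\ref{thm:ergodic} and the central limit theorem for stationary ergodic martingale differences \citep{billingsley1961}.
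\end{proof}

\end{document}
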